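# Uncomputability of the Normalized Rényi Common Information of Orders in (1, ∞) for Identical Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed source simulation in which the two terminals must use the same random map. We prove that, for every order $\alpha\in(1,\infty)$, the normalized Rényi common information of this problem is uncomputable: no algorithm approximates it to a prescribed accuracy from a rational joint distribution on an arbitrary finite alphabet. In contrast, at order $1$ it has a single-letter expression, and at orders below $1$ it equals the ordinary normalized Rényi common information. Order $\infty$ and the unnormalized criterion are not settled here. The proof constructs sources whose good codes must hide a finite action of a free group in the correlations between coordinates. It then invokes the undecidability theorem of Bowen, Chapman, Lubotzky, and Vidick.

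## I. Introduction

Two terminals share a random message, and each uses it, together with private randomness, to produce a sequence. The common information of a source is the least message rate at which the two sequences can imitate independent copies of the source. Wyner [1] found this rate when the imitation is judged by the normalized relative entropy. Yu and Tan [2], [3] replaced the relative entropy by the Rényi divergence of order $\alpha$. They also showed [4] that order $\infty$ gives the exact common information of Kumar, Li, and El Gamal [5].

For $\alpha>1$, single-letter upper and lower bounds were obtained in [3], [4], [6]. Yu [6] proved that they meet for the doubly symmetric binary source (DSBS) at every $\alpha\in(1,\infty)$, using an inequality called splitting of entropy. More recently, Yu [7] used an opposite-order coupling to prove that the upper bound of order $\infty$ is tight for every finite source.

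In the optimal code for the DSBS, the two terminals do the same thing. The converse in [6] reflects this symmetry, since splitting of entropy replaces a pair of different conditional laws by two pairs of equal laws. The coupling in [7] instead reads one sequence forwards and the other backwards, and it produces different channels for the two terminals.

We ask what the Rényi common information is when the terminals are *required* to be identical. This models anonymous terminals, or one generator called twice with the same shared seed and fresh private randomness. In matrix language, it replaces nonnegative factorizations $UV^\top$ by completely positive factorizations $UU^\top$ [8].

### A. Contributions

We show that, under the normalized criterion, the answer changes in kind at order $1$. Below order $1$, identical terminals cost nothing. At order $1$, a symmetric version of Wyner's formula holds. At every finite order above $1$, the optimal rate is uncomputable, so it has no effectively computable characterization, single-letter or otherwise.

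Uncomputability and undecidability results are known for channels with memory [9] and for network coding [10]. Wyner's common information is NP-hard [11] but computable. The problem studied here has two terminals, one message, and a memoryless finite source.

The undecidable problem from which we reduce is due to [12], [13], and we use it as a black box. Our contribution is the reduction. It consists of a rigidity theorem for a diametric problem of the general kind studied in [14], and a source whose Rényi common information expresses that problem.

### B. Notations

Alphabets are finite, $\log$ has base $2$, and $[n]=\{1,\dots,n\}$. For $\alpha=1+s$,
$$D_\alpha(P\|Q)=\frac1s\log\sum_xP(x)^{1+s}Q(x)^{-s},$$
with the usual limits at $0,1,\infty$. The distance between distributions is the total variation distance $\frac12\|P-Q\|_1$.

A *self-coupling* of $X$ is a pair $(X,Y)$ in which $Y$ has the law of $X$. For a function $c$ of two letters, we write $c^n(x,y)=\sum_{i=1}^nc(x_i,y_i)$.

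A *mixing measure* for a distribution $\pi$ on $\mathcal X\times\mathcal X$ is a probability measure $\lambda$ on the distributions on $\mathcal X$ such that $\pi=\int\mu\otimes\mu\,d\lambda(\mu)$. We call $\pi$ *completely positive* if it has a mixing measure.

### C. Problem Formulation

A code of length $n$ and rate $R$ has a message set $\mathcal M$ with $|\mathcal M|\le2^{nR}$ and distributions $\mu_m,\mu'_m$ on $\mathcal X^n$. It synthesizes
$$P=\frac1{|\mathcal M|}\sum_{m\in\mathcal M}\mu_m\otimes\mu_m'.$$
The normalized Rényi common information $\widetilde T_\alpha(\pi)$ is the infimum of the rates of code sequences with
$$\tfrac1nD_\alpha(P\|\pi^{\otimes n})\to0.\tag{1}$$
For $\alpha<0$, condition (1) is equivalent to $\frac1nD_{1-\alpha}(\pi^{\otimes n}\|P)\to0$ [6].

A code has *identical terminals* if $\mu_m=\mu'_m$ for all $m$. We write $\widetilde T^{\rm id}_\alpha(\pi)$ for the same infimum over such codes.

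## II. Main Results

We first record what happens up to order $1$. These statements are elementary and are proven in Section IV.

**Theorem 1 (Orders at Most One).** Let $\pi$ be completely positive.

1. For $\alpha\in[-\infty,1)$, $\widetilde T^{\rm id}_\alpha(\pi)=\widetilde T_\alpha(\pi)$.
2. $\widetilde T^{\rm id}_1(\pi)=H(\pi)-2\max_\lambda\int H(\mu)\,d\lambda(\mu)$, where $\lambda$ ranges over the mixing measures of $\pi$.

Our main result is the following.

**Theorem 2 (Uncomputability).** Fix $\alpha\in(1,\infty)$. There is no algorithm that, given a finite alphabet, a completely positive source $\pi$ with rational entries, and a rational $\zeta>0$, outputs $\widetilde T^{\rm id}_\alpha(\pi)$ within $\zeta$. If $\alpha$ is computable (for example, rational), this remains true when the inputs are restricted to sources with exactly one mixing measure.

We now describe the problem from which we reduce. Let $\Sigma$ be a finite set, and let $B$ be the ball of radius $d\ge1$ around the identity $e$ in the free group on $\Sigma$. A *pattern* is an equivalence relation on $B$, and $\mathcal E$ is the set of patterns.

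An *action* is a homomorphism $w\mapsto\sigma_w$ from the free group to the permutations of a finite set. The pattern of a point $i$ declares $w\sim w'$ when $\sigma_w(i)=\sigma_{w'}(i)$. Let $\beta_\sigma$ be the law of the pattern of a uniform point, and let $\mathcal S$ be the set of all $\beta_\sigma$.

**Theorem 3 ([12], [13]).** There is no algorithm that, given $\Sigma$, $d$, a rational-valued $\varphi:\mathcal E\to[0,1]$, and a rational $\gamma>0$, outputs $\sup_\sigma\sum_p\beta_\sigma(p)\varphi(p)$ within $\gamma$.

In the terminology of [12], a subgroup test decides according to which words in a finite list fix a random point. Its acceptance probability therefore has the above form, and the supremum is its sofic value. Approximating that value is shown in [12], [13] to be as hard as the halting problem.

The next proposition is proven in Section V.

**Proposition 1 (Reduction).** Let $\alpha\in(1,\infty)$ be computable. From $\Sigma$, $d$, and a rational $\gamma\in(0,1)$, one can compute a rational $\epsilon\in(0,\gamma]$ with the following property. From any rational distribution $\beta$ on $\mathcal E$ with full support, one can compute a rational source $\pi$ with exactly one mixing measure, a real number $V$ (to any accuracy), and a rational $\Delta>0$ such that:

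1. If $\beta\ge(1-\epsilon)\beta_\sigma$ for some action $\sigma$, then $\widetilde T^{\rm id}_\alpha(\pi)\le V+\Delta$.
2. If $\beta$ is at distance more than $\gamma$ from $\mathcal S$, then $\widetilde T^{\rm id}_\alpha(\pi)\ge V+2\Delta$.

*Proof of Theorem 2.* Suppose the algorithm exists, and first let $\alpha$ be computable. Given an instance of Theorem 3, compute $\epsilon$. Form a finite set of rational full-support distributions $\beta$ such that every distribution $\beta'$ on $\mathcal E$ satisfies $\beta\ge(1-\epsilon)\beta'$ for one of them.

For each such $\beta$, estimate $\widetilde T^{\rm id}_\alpha(\pi)-V$ within $\Delta/3$, and accept $\beta$ if the estimate is below $3\Delta/2$. Every accepted $\beta$ is within $\gamma$ of $\mathcal S$, and every $\beta_\sigma$ is within $\epsilon$ of an accepted $\beta$. The maximum of $\sum_p\beta(p)\varphi(p)$ over accepted $\beta$ is therefore within $\gamma$ of the supremum. This contradicts Theorem 3.

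It remains to show that the algorithm would force $\alpha$ to be computable. Let $\pi$ be the DSBS with crossover probability $3/8$. The optimal code in [3], [6] has identical terminals, so [6, Theorem 2] gives
$$\widetilde T^{\rm id}_\alpha(\pi)=\max\Big\{\mathbb E\log\frac1{\pi(X,Y)}-\frac{I(X;Y)}{\alpha-1}\Big\}-2H(X),$$
where the maximum is over self-couplings of $X\sim\mathrm{Bern}(1/4)$. The maximizer is never independent, because at independence the first term has nonzero derivative and the mutual information has zero derivative. The right side is thus a strictly increasing computable function of $\alpha$, and $\alpha$ can be computed from its value. ∎

## III. Discussion

In [6], the Rényi common information is interpreted as the exponent of an $\alpha$-approximate nonnegative rank. A code with identical terminals is a factorization $P=UU^\top$ with $|\mathcal M|$ nonnegative columns of equal mass. Theorem 2 thus concerns the completely positive counterpart of that exponent.

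The natural candidate for this exponent is the upper bound of [3] restricted to equal channels:
$$\Gamma^{\rm id}_\alpha(\pi)=\inf_\lambda\int\Big[\max\Big\{\mathbb E\log\frac1{\pi(X,Y)}-\frac{I(X;Y)}s\Big\}-2H(\mu)\Big]d\lambda(\mu).$$
Here $\lambda$ is a mixing measure, and the maximum is over self-couplings of $X\sim\mu$. Even the regularization of this expression fails.

To see this, consider the sources of Proposition 1. By Lemma 4 below, $\pi^{\otimes n}$ has only the product mixing measure. The bracket is additive on products, by subadditivity of joint entropy. Hence $\Gamma^{\rm id}_\alpha(\pi^{\otimes n})=n\Gamma^{\rm id}_\alpha(\pi)$, and this number is computable from the construction. By the proof of Theorem 2, for each computable $\alpha\in(1,\infty)$ some of these sources have $\widetilde T^{\rm id}_\alpha(\pi)\neq\l\lim_n\frac1n\Gamma^{\rm id}_\alpha(\pi^{\otimes n})$.

Our argument has three limitations.

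- Lemma 2 needs $\alpha<\infty$, so order $\infty$ and exact simulation are not covered.
- Our codes achieve divergence $O(\log n)$ rather than $o(1)$, so the unnormalized criterion is not covered.
- The alphabets grow with the instance, and we do not exhibit a single source whose rate is an uncomputable real number.

## IV. Proof of Theorem 1

Given any code, let both terminals use $\frac12(\mu_m+\mu'_m)$. The new synthesized distribution is at least $P/4$ pointwise. This increases $D_\alpha(P\|\pi^{\otimes n})$ by at most a constant for $\alpha\in[0,1)$. It increases $D_{1-\alpha}(\pi^{\otimes n}\|P)$ by at most $2$ for $\alpha<0$. Statement 1 follows.

For Statement 2, the maximum is attained by a finitely supported $\lambda$, by Carathéodory's theorem. Wyner's code [1] for this $\lambda$ has identical terminals, which gives achievability.

For the converse, let $M$ be the message and $J$ an independent uniform coordinate. Condition (1) gives $D_1(P_{X_JY_J}\|\pi)\to0$ and $H(X^nY^n)=nH(\pi)+o(n)$. Hence
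$$R\ge\tfrac1nI(M;X^nY^n)\ge H(\pi)-2H(X_J|M,J)-o(1).$$
Given $(M,J)$, the letters $X_J,Y_J$ are i.i.d. The resulting mixing measures of $P_{X_JY_J}$ have a weak limit point, which is a mixing measure of $\pi$. This proves the converse. ∎

## V. Proof of Proposition 1

Throughout this section, $s=\alpha-1$.

### A. A Cost That Recognizes Actions

Let $b=|B|$ and $K=2b$. The $K$ elements $(w,a)$ of $B\times\{1,2\}$ are called *slots*, and $a$ is the *layer* of the slot. The slots $(e,1)$ and $(e,2)$ are the *base slots*. For a pattern $p$, let
$$\mathcal Z_p=\big\{z\in\{\pm1\}^{B\times\{1,2\}}:\ z_{(w,a)}=z_{(w',a)}\text{ whenever }w\sim w'\text{ in }p\big\}.$$

The *code of an action* $\sigma$ on $[m]$ consists of the $4^m$ words $(z_1,\dots,z_m)$ given by
$$z_{i,(w,a)}=\xi_{\sigma_w(i),a},\qquad\xi\in\{\pm1\}^{[m]\times\{1,2\}}.\tag{2}$$
For uniform $\xi$, the letter $z_i$ is uniform on $\mathcal Z_p$, where $p$ is the pattern of $i$. Each variable $\xi_{j,a}$ is read by at most $b$ coordinates.

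The following lemma is the core of the reduction. It is proven in Appendix A.

**Lemma 1 (Rigidity).** From $\Sigma,d,\gamma$, one can compute a nonzero symmetric integer matrix $C$ and a rational $\delta\in(0,1)$ such that $c(z,z')=z^\top Cz'$ has the following properties.

1. $c^m(z,z')=0$ for any two words in the code of any action on $[m]$.
2. Let $p_1,\dots,p_N$ be patterns whose empirical distribution is at distance more than $\gamma$ from $\mathcal S$. Let $Z=(Z_1,\dots,Z_N)$ be any random word with $Z_i$ uniform on $\mathcal Z_{p_i}$. Then either $H(Z)<(2-\delta)N$, or some self-coupling has $\mathbb E\,c^N(Z,Z')>\delta N$.

### B. The Source

We need two inequalities, proven in Appendices B and C. Put $\theta=s/(1+s)$ and
$$\psi(y)=\theta(y^{1/\theta}-1)-(y-1)\ge0,\qquad y\ge0.$$

**Lemma 2.** From integers $b,A\ge1$, one can compute $\Theta_0\ge2$ such that every nonnegative function $F$ on a uniform probability space with at most $A$ points satisfies
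$$\tfrac1b\ln\mathbb EF^b\le\mathbb E[F-1]+\Theta_0\,\mathbb E\psi(F).$$

**Lemma 3.** Let $r:\{\star,x,y\}^2\to[0,\bar r]$ vanish whenever one argument is $\star$. Define
$$g(P,Q)=\min_{\Gamma}\Big\{\mathbb E_\Gamma r+\tfrac1sD_1(\Gamma\|P\otimes Q)\Big\},\qquad\Phi(P,Q)=\frac{\mathbb E_{P\otimes Q}[1-2^{-sr}]}{s\ln2},$$
where $\Gamma$ ranges over the couplings of $P$ and $Q$. From $\bar r$ one can compute $C_0,\eta_0>0$ with the following property. If $\nu=(1-2\eta,\eta,\eta)$ with $0<\eta\le\eta_0$, and $P,Q$ are random, possibly dependent, distributions with $\mathbb EP=\mathbb EQ=\nu$, then
$$\mathbb E\big[D_1(P\|\nu)+D_1(Q\|\nu)-g(P,Q)\big]\ge-\Phi(\nu,\nu)-C_0\eta^3.$$

Let $\bar c\ge1$ be the sum of the absolute values of the entries of $C$. Choose the following constants in order. None depends on $\beta$.

- An integer $\Lambda\ge(2+1/s)K/\delta$. Then set $L=2^{K+2\Lambda\bar c}$ and $\epsilon=\min\{\gamma,\delta/(4\Lambda\bar c)\}$.
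- An integer $\Theta$ with $2^{\Theta-\Lambda\bar c}\ge\Theta_0$, where Lemma 2 is applied with $A=(2^KL)^2$.
- A positive rational $\eta\le\eta_0$ with $C_02^{\Theta+\Lambda\bar c}\eta\le\delta/2$, where Lemma 3 is applied with $\bar r=2\log L+1$.

For each pattern $p$, let $\mathcal A_p=\{p\}\times\mathcal Z_p\times[L]$. The last entry of a letter is its *tag*, and $c$ is applied to letters through their middle entries. Let $\mathcal F$ be the set of unordered pairs of distinct letters from a common $\mathcal A_p$.

The alphabet $\mathcal X$ consists of all the sets $\mathcal A_p$ and one private letter $\star_f$ for each $f\in\mathcal F$. The private letters act like the anchors used to make nonnegative factorizations unique [15]. Define
$$\pi=\sum_{v\in\mathcal E\cup\mathcal F}\omega_v\,\nu_v\otimes\nu_v,\tag{3}$$
with components of two kinds.

- *Main components.* For $p\in\mathcal E$, $\nu_p$ is uniform on $\mathcal A_p$, and $\omega_p=\kappa\beta(p)$.
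- *Auxiliary components.* For $f=\{x,y\}\subseteq\mathcal A_p$, $\nu_f$ gives masses $1-2\eta,\eta,\eta$ to $\star_f,x,y$, and
$$\omega_f=\frac{\omega_p}{\eta^2|\mathcal A_p|^2}\big(2^{\Theta-\Lambda c(x,y)}-1\big).$$

The rational $\kappa>0$ makes the weights sum to one. The auxiliary components serve to write the cost $c$ into the entries of $\pi$.

For $x,y\in\operatorname{supp}\nu_v$, define
$$r_v(x,y)=\log\frac{\pi(x,y)}{\omega_v\nu_v(x)\nu_v(y)}\ge0.$$
For distinct $x,y\in\mathcal A_p$, we have $r_p(x,y)=\Theta-\Lambda c(x,y)$. On the diagonal,
$$2^{r_p(x,x)}=1+\sum_{y\in\mathcal A_p\setminus\{x\}}\big(2^{\Theta-\Lambda c(x,y)}-1\big).$$
This is at most $2^KL\,2^{\Theta+\Lambda\bar c}$. It is at least $2^{\Theta-\Lambda c(x,x)}$, because some $y$ differs from $x$ only in its tag. Therefore
$$0\le r_p(x,y)-\big(\Theta-\Lambda c(x,y)\big)\le2(\log L)\,\mathbf 1\{x=y\}.\tag{4}$$

The same estimates give $r_f\le2\log L+1$. Also, $r_f=0$ when one argument is $\star_f$. So Lemma 3 applies to $r_f$, and we write $\Phi_f$ for the corresponding value $\Phi(\nu_f,\nu_f)$. Since $\sum_f\omega_f\eta^2\le\kappa2^{\Theta+\Lambda\bar c}$,
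$$\sum_f\omega_fC_0\eta^3\le\kappa\delta/2.\tag{5}$$
Finally, set
$$V=H(\omega)+\sum_p\omega_p\big(2\log|\mathcal Z_p|-4-\Theta\big)-\sum_f\omega_f\Phi_f,\qquad\Delta=\frac{\kappa\delta}4.\tag{6}$$

**Lemma 4.** The only mixing measure of $\pi$ is the one in (3). The only mixing measure of $\pi^{\otimes n}$ is the corresponding product.

*Proof.* Let $\mathcal H$ be the span of the $\nu_v$, which are linearly independent. An element of $\mathcal H$ supported in $\operatorname{supp}\nu_v$ is a multiple of $\nu_v$. Indeed, the private letters force all other auxiliary coefficients to vanish. Each $\mathcal A_p$ with $p\ne v$ has a letter outside $\operatorname{supp}\nu_v$, which then forces the coefficient of $\nu_p$ to vanish.

Let $\lambda$ be a mixing measure of $\pi$. For $h\perp\mathcal H$ we have $\int\langle h,\mu\rangle^2d\lambda=h^\top\pi h=0$, so almost every $\mu$ lies in $\mathcal H$. Moreover, $\pi$ is positive on $(\operatorname{supp}\mu)^2$ for almost every $\mu$, and this places $\operatorname{supp}\mu$ inside some $\operatorname{supp}\nu_v$. Thus $\mu=\nu_v$, and linear independence determines the weights.

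For $\pi^{\otimes n}$, almost every $\mu$ lies in $\mathcal H^{\otimes n}$ and has one-letter marginals $\nu_{v_1},\dots,\nu_{v_n}$. Each fiber of $\mu$ in direction $i$ is then a multiple of $\nu_{v_i}$, so $\mu=\bigotimes_i\nu_{v_i}$. ∎

### C. Upper Bound

Suppose that $\beta\ge(1-\epsilon)\beta_\sigma$, where $\sigma$ acts on $[m]$. We take $n$ such that all counts below are integers. Other lengths are handled by appending boundedly many independent coordinates with a fixed law $\nu_v$, which adds $O(1)$ to the divergence.

Assign $n\omega_v$ coordinates to each component $v$. By assumption, $(1-\epsilon)\kappa n$ of the $\kappa n$ main coordinates can be arranged into blocks of length $m$ that carry the patterns of $\sigma$.

Define $\mu$ on $\mathcal X^n$ as follows. Each block independently receives a uniform word of the code (2), with independent uniform tags. Each remaining coordinate is independent and has the law $\nu_v$ of its component.

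*Step 1: the divergence of $\mu\otimes\mu$.* This divergence is additive over the independent parts.

- An auxiliary coordinate contributes $\log\frac1{\omega_f}+\frac1s\log\mathbb E_{\nu_f\otimes\nu_f}2^{-sr_f}\le\log\frac1{\omega_f}-\Phi_f$.
- On a block, $\mu$ is uniform on $(4L)^m$ words. By (4) and Lemma 1(1), the log-likelihood ratio is pointwise at most $\sum_i\big(\log\frac1{\omega_{p_i}}+2\log|\mathcal Z_{p_i}|-4-\Theta\big)$.
- A main coordinate outside the blocks contributes at most $\log\frac1{\omega_p}-\Theta+\Lambda\bar c$.

Since $|\mathcal Z_p|\ge4$, we obtain
$$D_\alpha(\mu\otimes\mu\|\pi^{\otimes n})\le n(V+\kappa\epsilon\Lambda\bar c)\le n(V+\Delta).\tag{7}$$

*Step 2: atypical joint types.* Let $(X,Y)\sim\mu\otimes\mu$. We claim that every joint type $Q$ supported in $\operatorname{supp}\pi$ satisfies
$$\Pr\{(X,Y)\text{ has type }Q\}\le2^{-n\theta D_1(Q\|\pi)}.\tag{8}$$

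Put $F=(Q/\pi)^\theta$, and write $\mathbb E_v$ for expectation under $\nu_v\otimes\nu_v$. The pair $(X,Y)$ is a function of independent variables, each of which is read by at most $b$ coordinates. The generalized Hölder inequality [16] bounds the mean of such a product of nonnegative factors by the product of their $L^b$ norms. Applying it to the main coordinates, and then using Lemma 2, gives
$$\begin{aligned}\frac1n\ln\mathbb E\prod_iF(X_i,Y_i)&\le\sum_f\omega_f\ln\mathbb E_fF+\sum_p\frac{\omega_p}b\ln\mathbb E_pF^b\\&\le\mathbb E_\pi[F-1]+\Theta_0\sum_p\omega_p\mathbb E_p\psi(F)\\&\le\mathbb E_\pi[F-1+\psi(F)]=\theta\,\mathbb E_\pi[F^{1/\theta}-1]=0.\end{aligned}$$
The last inequality holds because $\pi\ge\Theta_0\,\omega_p\,\nu_p\otimes\nu_p$ on each of the disjoint sets $\mathcal A_p^2$. On the type class of $Q$, the product equals $2^{n\theta D_1(Q\|\pi)}$, so Markov's inequality proves (8).

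Let $\bar P$ be the average of $\mu\otimes\mu$ over simultaneous permutations of the coordinates. It is constant on joint type classes. The class of $Q$ has $\pi^{\otimes n}$-probability at least $(n+1)^{-|\mathcal X|^2}2^{-nD_1(Q\|\pi)}$. Since $\alpha\theta=s$, (8) yields
$$2^{sD_\alpha(\bar P\|\pi^{\otimes n})}\le(n+1)^{\alpha|\mathcal X|^2}.\tag{9}$$

*Step 3: sampling.* Give each message an independently and uniformly permuted copy of $\mu$, and let both terminals use it. Rosenthal's inequality [17] states that independent nonnegative variables satisfy
$$\mathbb E\Big(\sum_jW_j\Big)^\alpha\le A_\alpha\Big[\sum_j\mathbb EW_j^\alpha+\Big(\sum_j\mathbb EW_j\Big)^\alpha\Big],$$
where $A_\alpha$ depends only on $\alpha$. Apply this to each entry of the synthesized distribution $P$. Since $\pi^{\otimes n}$ is permutation invariant,
$$\mathbb E\,2^{sD_\alpha(P\|\pi^{\otimes n})}\le A_\alpha\Big[|\mathcal M|^{-s}2^{sD_\alpha(\mu\otimes\mu\|\pi^{\otimes n})}+2^{sD_\alpha(\bar P\|\pi^{\otimes n})}\Big].$$
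Take $|\mathcal M|=\lfloor2^{n(V+\Delta)}\rfloor$. By (7) and (9), some code has divergence $O(\log n)$. This proves Statement 1.

### D. Lower Bound

Suppose that $\beta$ is at distance more than $\gamma$ from $\mathcal S$. Consider codes of rate $R$ with identical terminals that satisfy (1). The use of couplings below follows [3], [4].

*Step 1: selecting one message.* Since $(\sum_ma_m)^\alpha\ge\sum_ma_m^\alpha$ for nonnegative numbers,
$$\frac1{|\mathcal M|}\sum_m2^{sD_\alpha(\mu_m\otimes\mu_m\|\pi^{\otimes n})}\le|\mathcal M|^s2^{sD_\alpha(P\|\pi^{\otimes n})}\le2^{snR+o(n)}.$$
By (1) and Hölder's inequality, events of exponentially small $\pi^{\otimes n}$-probability have vanishing $P$-probability. The joint type therefore converges to $\pi$ in mean under $P$. Its conditional mean given $m$ is $\frac1n\sum_i\mu_{m,i}\otimes\mu_{m,i}$, where $\mu_{m,i}$ is the $i$th marginal of $\mu_m$. By Jensen's and Markov's inequalities, we can select $\mu=\mu_m$ with
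$$D_\alpha(\mu\otimes\mu\|\pi^{\otimes n})\le nR+o(n),\qquad\frac1n\sum_i\mu_{m,i}\otimes\mu_{m,i}\to\pi.$$

For a self-coupling $(X,Y)$, define
$$\Psi(X,Y)=\sum_i\mathbb E\log\frac1{\pi(X_i,Y_i)}-2H(X)-\frac1sI(X;Y).$$
If $X\sim\mu$, Jensen's inequality under the law of $(X,Y)$ gives $\Psi(X,Y)\le D_\alpha(\mu\otimes\mu\|\pi^{\otimes n})$.

*Step 2: correcting the marginals.* Every limit point of the empirical distribution of $\mu_{m,1},\dots,\mu_{m,n}$ is a mixing measure of $\pi$. By Lemma 4, there are components $v_1,\dots,v_n$ whose empirical distribution tends to $\omega$ and for which $\sum_i\|\mu_{m,i}-\nu_{v_i}\|_1=o(n)$.

Pass each coordinate of $X^\circ\sim\mu$ through a maximal-coupling channel. This gives a word $X$ with $X_i\sim\nu_{v_i}$ exactly, at expected Hamming distance $o(n)$ from $X^\circ$. Fano's inequality gives $|H(X)-H(X^\circ)|=o(n)$.

Any self-coupling $(X,Y)$ induces a self-coupling $(X^\circ,Y^\circ)$, by applying the conditional law of $X^\circ$ given $X$ independently on the two sides. This does not increase the mutual information. It lowers the first term of $\Psi$ by at most $o(n)$, because $\log(1/\pi)$ is nonnegative everywhere and bounded on each $(\operatorname{supp}\nu_v)^2$. Consequently,
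$$\Psi(X,Y)\le nR+o(n)\quad\text{uniformly over the self-couplings of }X.\tag{10}$$

*Step 3: the auxiliary coordinates.* Let $G$ be the set of coordinates whose component is a pattern $p_i$, and let $N=|G|=\kappa n+o(n)$. Define $h$ by $H(X_G)=N(h+\log L)$.

Extend any self-coupling $(X_G,Y_G)$ to the auxiliary coordinates, one at a time. At coordinate $i$, let $P_i$ and $Q_i$ be the laws of $X_i$ and $Y_i$ given their respective pasts. Couple them by a minimizer of $g(P_i,Q_i)$ for $r=r_{v_i}$. The result is a self-coupling of $X$, and $\mathbb EP_i=\mathbb EQ_i=\nu_{v_i}$.

For every coordinate,
$$\mathbb E\log\frac1{\pi(X_i,Y_i)}=\log\frac1{\omega_{v_i}}+2H(\nu_{v_i})-\mathbb E\,r_{v_i}(X_i,Y_i).$$
By the chain rules for entropy and relative entropy, an auxiliary coordinate therefore contributes
$$\log\frac1{\omega_{v_i}}+\mathbb E\big[D_1(P_i\|\nu_{v_i})+D_1(Q_i\|\nu_{v_i})-g(P_i,Q_i)\big]$$
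to $\Psi$. Apply Lemma 3 and (5) to these coordinates, and (4) to the main coordinates. Comparing with (6), we get
$$\Psi(X,Y)\ge n(V-\kappa\delta/2)+\Psi_0-o(n),\tag{11}$$
where
$$\Psi_0=2N(2-h)+\Lambda\,\mathbb E\,c^N(X_G,Y_G)-2(\log L)\sum_{i\in G}\Pr\{X_i=Y_i\}-\frac1sI(X_G;Y_G).$$

*Step 4: the main coordinates.* We show that some self-coupling of $X_G$ has $\Psi_0\ge\delta N$. Let $Z$ be the word of middle entries of $X_G$, and let $T_i$ be the tag at coordinate $i$. For large $n$, Lemma 1(2) applies to $Z$, so there are two cases.

Suppose first that $H(Z)<(2-\delta)N$, so that $h<2-\delta$. Use the independent coupling. The cost has mean zero, and each coincidence $X_i=Y_i$ has probability at most $1/L$. Thus
$$\Psi_0\ge N\Big(2\delta-\frac{2\log L}L\Big)\ge\delta N,$$
since $2(\log L)/L\le2/\log L\le\delta$.

Otherwise, take a self-coupling $(Z,Z')$ with $\mathbb E\,c^N(Z,Z')>\delta N$. Draw the two tag sequences independently from their conditional laws given $Z$ and $Z'$. Then $I(X_G;Y_G)=I(Z;Z')\le KN$.

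A distribution on $[L]$ with largest mass $u$ has entropy at most $1+(1-u)\log L$. Also,
$$\sum_{i\in G}H(T_i|Z)\ge H(X_G)-H(Z)\ge N(h+\log L-K).$$
It follows that
$$(\log L)\sum_{i\in G}\Pr\{X_i=Y_i\}\le(\log L)\sum_{i\in G}\mathbb E\max_t\Pr\{T_i=t\,|\,Z\}\le N(1+K-h).$$
Hence $\Psi_0\ge N(2+\Lambda\delta-2K-K/s)\ge2N\ge\delta N$.

In both cases, (10) and (11) give $R\ge V+\kappa\delta/2=V+2\Delta$. This proves Statement 2. ∎

## Appendix A: Proof of Lemma 1

Choose an integer $M$ with $(8d+1)bK/M\le\gamma/2$. We use two kinds of symmetric bilinear forms.

**(I)** For each non-base slot $k=(w,a)$, take
$$z_{(e,a)}z'_{(e,a)}-z_kz'_k.$$

**(II)** For each $w\in B$ and $t\in\Sigma\cup\Sigma^{-1}\cup\{e\}$ with $tw\in B$, take
$$z_{(w,1)}z'_{(tw,2)}-z_{(e,1)}z'_{(t,2)}+z'_{(w,1)}z_{(tw,2)}-z'_{(e,1)}z_{(t,2)}.$$

List these forms as $q_1,q_2,\dots$, with kind (II) first, and set
$$c=\sum_l(4M+1)^l\,q_l.$$
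On two words of the form (2), each $q_l$ sums to zero over the coordinates, by the substitution $j=\sigma_w(i)$. This proves Statement 1.

For Statement 2, assume that
$$H(Z)\ge(2-\delta)N\qquad\text{and}\qquad\mathbb E\,c^N(Z,Z')\le\delta N\ \text{ for every self-coupling}.\tag{12}$$
We shall construct an action whose patterns agree with $p_1,\dots,p_N$ at all but $\gamma N$ points.

Below, $\delta'$ denotes a quantity of the form $A\delta^{\rho}$ that may change from line to line. The positive constants $A,\rho$ are computable from $B$ and $C$ and do not depend on $N$.

Regard $Z$ as a vector in $\mathbb R^{KN}$, and let $\mathbf C=I_N\otimes C$. We use two facts. First, the two layers of each $Z_i$ are independent and centered, so
$$\mathbb EZ=0,\qquad\mathbb E[Z^\top\mathbf CZ]=0.\tag{13}$$
Second, let $\mathbf G$ be the restriction of $-\mathbf C$ to the non-base slots. Its diagonal entries are the coefficients of the forms (I). Each form (II) has zero diagonal and absolute row sums at most $2$. In each row of $\mathbf G$, the absolute values of the off-diagonal entries therefore total at most half the diagonal entry. Hence $\mathbf G\succeq I$.

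*Step 1: the base slots are nearly uniform.* Let $Z_0\in\{\pm1\}^{2N}$ be the base part of $Z$. Let $Z'$ be a conditionally independent copy of $Z$ given $Z_0$. The vector $W=Z-\mathbb E[Z|Z_0]$ vanishes on the base slots, so (12) and (13) give
$$\delta N\ge\mathbb E[Z^\top\mathbf CZ']=-\mathbb E[W^\top\mathbf CW]\ge\mathbb E\|W\|^2.$$

A sign with variance $v$ has entropy at most $\sqrt v$. By the Cauchy–Schwarz inequality, $H(Z|Z_0)\le N\sqrt{K\delta}$, and so $H(Z_0)\ge(2-\delta')N$.

Marton's inequality [18] couples $Z_0$ with a uniform vector $U$ at expected Hamming distance at most $\sqrt{N(2N-H(Z_0))\ln2}$. We may therefore fix a joint law of $(Z,U)$ with $\mathbb E\|Z_0-U\|^2\le\delta'N$. Index $U$ by $\mathcal J=[N]\times\{1,2\}$, and call the second entry of an index its layer.

Every self-coupling $(U,U')$ now induces a self-coupling $(Z,Z')$, by drawing $Z$ given $U$ and $Z'$ given $U'$ independently.

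*Step 2: $Z$ is nearly linear in $U$.* This step is the standard noise test for dictator functions. Write $Z=\mathbf AU+E$, where each entry of $E$ is orthogonal to all the $U_j$. By (13), $E$ has mean zero. Its base part has mean square norm at most $\delta'N$, by Step 1. Let $E_1$ be its non-base part.

Let $(U,U')$ consist of independent pairs with correlation $1/2$, and write $Z'=\mathbf AU'+E'$. Then
$$\begin{aligned}\mathbb E[Z^\top\mathbf CZ']&=\tfrac12\operatorname{tr}(\mathbf A^\top\mathbf C\mathbf A)+\mathbb E[E^\top\mathbf CE'],\\0=\mathbb E[Z^\top\mathbf CZ]&=\operatorname{tr}(\mathbf A^\top\mathbf C\mathbf A)+\mathbb E[E^\top\mathbf CE].\end{aligned}$$
Eliminate the trace, and discard the base parts using the Cauchy–Schwarz inequality. By (12),
$$\tfrac12\mathbb E[E_1^\top\mathbf GE_1]-\mathbb E[E_1^\top\mathbf GE_1']\le\delta'N.$$

Each entry of $\mathbb E[\mathbf G^{1/2}E_1|U]$ has Fourier weight only in degrees at least two. Hence $\mathbb E[E_1^\top\mathbf GE_1']\le\frac14\mathbb E[E_1^\top\mathbf GE_1]$. Since $\mathbf G\succeq I$, we conclude that $\mathbb E\|E\|^2\le\delta'N$.

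*Step 3: most slots copy a single variable.* The Friedgut–Kalai–Naor theorem [19] states that a Boolean function within squared $L^2$ distance $u$ of a linear form is within squared distance $O(u)$ of some $\pm U_j$, with an absolute constant.

Apply it to the sign of each entry of $\mathbf AU$. That sign is at least as close to the entry as the corresponding entry of $Z$ is. By the triangle inequality, there are maps $\tau_k:[N]\to\mathcal J$ and a matrix $\mathbf S$ such that
$$(\mathbf SU)_{i,k}=\pm U_{\tau_k(i)},\qquad\mathbb E\|Z-\mathbf SU\|^2\le\delta'N.\tag{14}$$
By Step 1, we may take $(\mathbf SU)_{i,(e,a)}=U_{(i,a)}$.

*Step 4: the forms vanish on most indices.* Let $\mathbf R=\mathbf S^\top\mathbf C\mathbf S$, which is an integer matrix. For a signed permutation matrix $\Pi$, use the self-coupling $U'=\Pi U$. Then (12) and (14) give $\operatorname{tr}(\mathbf R\Pi)\le\delta'N$.

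Choose the signs so that all terms of this trace are nonnegative. It follows that any set of nonzero entries of $\mathbf R$ in distinct rows and columns has size at most $\delta'N$. Take a maximal such set, and delete all its row and column indices from $\mathcal J$. Also delete every $j$ with $|\tau_k^{-1}(j)|>M$ for some $k$.

Let $\mathcal J_1$ be the remaining set. Then $\mathbf R$ vanishes on $\mathcal J_1\times\mathcal J_1$, and the number of deleted indices is
$$m_0\le KN/M+\delta'N.$$

Write $\mathbf R=\sum_l(4M+1)^l\mathbf R_l$, where $\mathbf R_l$ comes from $q_l$. On $\mathcal J_1\times\mathcal J_1$, the entries of each $\mathbf R_l$ are integers of absolute value at most $4M$. At any such entry, the first nonzero $\mathbf R_l$ would have to be divisible by $4M+1$, which is impossible. So every $\mathbf R_l$ vanishes on $\mathcal J_1\times\mathcal J_1$.

*Step 5: recovering the action.* Consider a slot $k=(w,a)$. The diagonal entries for its form (I) show that each $j\in\mathcal J_1$ has exactly one preimage under $\tau_k$ if $j$ is in layer $a$, and none otherwise. For base slots this holds by definition. Therefore $I_k=\tau_k^{-1}(\mathcal J_1)$ has at least $N-m_0$ elements, and there is a permutation $\chi_{w,a}$ of $[N]$ with
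$$\tau_k(i)=(\chi_{w,a}(i),a)\qquad\text{for }i\in I_k.$$
We take $\chi_{e,a}$ to be the identity.

Next consider the form (II) for $(w,t)$, and let $i\in I_{(w,1)}\cap I_{(tw,2)}$. Examine the entry in row $\tau_{(w,1)}(i)$ and column $\tau_{(tw,2)}(i)$. The first monomial contributes exactly $\pm1$. The last two contribute nothing, because the row has no preimage under a slot of layer $2$. So the second monomial must contribute, which means that
$$\chi_{t,2}(\chi_{w,1}(i))=\chi_{tw,2}(i).$$
This identity has at most $2m_0$ exceptional points $i$.

The case $t=e$ shows that $\chi_{w,1}$ and $\chi_{w,2}$ differ at no more than $2m_0$ points. Writing $\chi_w=\chi_{w,2}$, we obtain
$$\chi_t\chi_w=\chi_{tw}\quad\text{outside a set of at most }4m_0\text{ points}.\tag{15}$$

Define an action by $\sigma_t=\chi_t$ for $t\in\Sigma$. By (15) with $tw=e$, the permutations $\sigma_t$ and $\chi_t$ differ at no more than $4m_0$ points when $t\in\Sigma^{-1}$. Induction on word length, again using (15), shows that $\sigma_w$ and $\chi_w$ differ at no more than $8dm_0$ points for each $w\in B$. Thus, for all but $(8d+1)bm_0$ coordinates $i$,
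$$\tau_{(w,2)}(i)=(\sigma_w(i),2)\qquad\text{for all }w\in B.\tag{16}$$

By (14), all but $\delta'N$ coordinates $i$ also satisfy $\mathbb E(Z_{i,k}-(\mathbf SU)_{i,k})^2<1/16$ for every $k$. At such a coordinate, the integers $\mathbb E[Z_{i,k}Z_{i,k'}]$ and $\mathbb E[(\mathbf SU)_{i,k}(\mathbf SU)_{i,k'}]$ differ by less than $1/2$, so they are equal.

Take $k=(w,2)$ and $k'=(w',2)$. The first integer is nonzero exactly when $w\sim w'$ in $p_i$. Under (16), the second is nonzero exactly when $\sigma_w(i)=\sigma_{w'}(i)$. Hence $p_i$ is the pattern of $i$ under $\sigma$, with at most $(\gamma/2+\delta')N$ exceptions. Choosing $\delta$ so that $\delta'\le\gamma/2$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

We have $\psi(1)=\psi'(1)=0$ and $\psi''(y)=y^{1/s-1}/s$. Put $c_1=2^{-|1/s-1|}/(8s)$. Taylor's theorem on $[1/2,2]$ and convexity give
$$\psi(y)\ge c_1(y-1)^2\quad(0\le y\le2),\qquad\psi(y)\ge c_1(y-1)\quad(y\ge2).$$
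Take $\Theta_0\ge2$ with $c_1\Theta_0\ge\max\{b2^b,2A\}$.

If $\max F\le2$, then
$$\tfrac1b\ln\mathbb EF^b\le\tfrac1b\mathbb E[F^b-1]\le\mathbb E[F-1]+b2^b\,\mathbb E(F-1)^2,$$
and the claim follows.

If $y=\max F>2$, the left side of the claim is at most $\ln y\le y-1$. The right side is at least $-1+\Theta_0c_1(y-1)/A\ge2y-3\ge y-1$. ∎

## Appendix C: Proof of Lemma 3

The constants $C_1,C_2$ below are computable from $s$ and $\bar r$. Put $a=1-P(\star)$ and $a'=1-Q(\star)$. We first show that
$$g(P,Q)\le\Phi(P,Q)+C_1(a^3+a'^3).\tag{17}$$
If $\max\{a,a'\}>1/4$, the independent coupling gives $g\le\bar r\le64\bar r(a^3+a'^3)$.

Otherwise, set $\Gamma=(P\otimes Q)2^{-sr}$ on $\{x,y\}^2$, and determine the other entries from the marginals. Relative to $P\otimes Q$, these entries change as follows, for $u\in\{x,y\}$:

- The entry $(u,\star)$ increases by at most $P(u)a'$.
- The entry $(\star,u)$ increases by at most $Q(u)a$.
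- The entry $(\star,\star)$ decreases by at most $aa'$, and so remains positive.

Thus $\Gamma$ is a coupling. Write $D_1(\Gamma\|P\otimes Q)\ln2$ as the sum, over all entries, of $\Gamma\ln(\Gamma/t)-\Gamma+t$, where $t$ is the corresponding entry of $P\otimes Q$.

In the objective defining $g$, the entries in $\{x,y\}^2$ together with $\mathbb E_\Gamma r$ contribute exactly $\Phi(P,Q)$. Every other summand is at most $(\Gamma-t)^2/t$, and these bounds total at most $\frac43aa'^2+\frac43a^2a'+\frac{16}9a^2a'^2$. This proves (17).

Since $\Phi$ is bilinear and $\mathbb EP=\mathbb EQ=\nu$,
$$\mathbb E\Phi(P,Q)\le\Phi(\nu,\nu)+\frac{\mathbb E\big[\|P-\nu\|_1\|Q-\nu\|_1\big]}{s\ln2}.$$
Also $a\le2\eta+\|P-\nu\|_1$, so $a^3\le32\eta^3+8\|P-\nu\|_1^2$, and likewise for $a'$. With $C_0=64C_1$, inequality (17) therefore gives
$$\mathbb Eg(P,Q)\le\Phi(\nu,\nu)+C_0\eta^3+C_2\,\mathbb E\big[\|P-\nu\|_1^2+\|Q-\nu\|_1^2\big].$$

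For $\eta<1/4$, the refined Pinsker inequality of Ordentlich and Weinberger [20] gives
$$D_1(P\|\nu)\ge\frac14\Big(\log\frac{1-2\eta}{2\eta}\Big)\|P-\nu\|_1^2.$$
Choose $\eta_0<1/4$ so that this coefficient is at least $C_2$ for all $\eta\le\eta_0$. ∎
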